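# Stability and Generalization by Exponential Tilting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the exponential generalization bounds of Bousquet and Elisseeff for uniformly stable algorithms. The proof treats the empirical error and the leave-one-out error together and improves the original constants. It uses no concentration inequality, no martingale and no separate computation of the bias. Its only lemma follows from the inequality $u(1-u)\le 1/4$. As a supplement, we give a short proof of the recently established optimal rate.

## 1. Introduction

A learning algorithm whose output hardly depends on any single training example should perform about as well on new data as on its training set. The main theorem of Bousquet and Elisseeff (2002, Theorem 12) makes this quantitative. Consider an algorithm with uniform stability $\beta$ and losses in $[0,M]$, trained on $m$ examples. Its risk $R$, empirical error $R_{emp}$ and leave-one-out error $R_{loo}$ satisfy each of

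$$R\le R_{emp}+2\beta+(4m\beta+M)\sqrt{\frac{\ln 1/\delta}{2m}},\qquad R\le R_{loo}+\beta+(4m\beta+M)\sqrt{\frac{\ln 1/\delta}{2m}}\tag{1}$$

with probability at least $1-\delta$.

The usual proof bounds the expectation of the gap $G$ between the risk and its estimate, and then shows that $G$ concentrates. We show that a single bound on an expectation suffices, provided that the law of the sample is first *tilted*, that is, reweighted by $e^{\lambda G}$. After tilting, each example is still almost a fresh test point for the function trained on the others. The tilted expectation of $G$ is therefore small. This expectation is the derivative of $\ln\mathbb E[e^{\lambda G}]$, so the tail bound follows.

After a review of earlier work, Section 2 gives the notation and the one lemma we need, and Section 3 recalls uniform stability. Section 4.1 proves (1). Section 4.2 states the supplement, which is proved in the appendix and plays no part in the proof of (1). Section 5 compares our argument with the known ones.

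### Previous work

Bousquet and Elisseeff derive (1) from the bounded differences inequality of McDiarmid (1989) and a lemma on the bias of the two estimators. This remains the textbook proof (Mohri et al., 2018), and it is the simplest one we know of. McDiarmid's inequality is in turn proved by applying the lemma of Hoeffding (1963) along a martingale, or by tensorizing entropy (see Maurer, 2012).

The work closest to ours is that of Feldman and Vondrák (2018). For $M=1$ they bound $R-R_{emp}$ by $8\sqrt{(4\beta+1/m)\ln(8/\delta)}$. Following Bassily et al. (2016) and Steinke and Ullman (2017), they draw many independent training sets and select one with a differentially private exponential mechanism. They bound the expected gap of the selected set, and then convert an expected maximum into a tail bound. The idea of bounding the gap under exponential weights is thus present in their work, and so is the rate of our Theorem 3. Our proof can be read as a version of theirs with a single training set.

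Bounding the derivative of a moment generating function by resampling one coordinate is the principle of Chatterjee's (2007) form of Stein's method. Our contribution is to combine these two ideas in an elementary argument that loses nothing in the constants of (1).

The dependence on $\beta$ was further improved by Feldman and Vondrák (2019) and Bousquet et al. (2020). Nguyen-Cung and Nguyen (2026a,b) then reached the order $\beta\ln(1/\delta)+M\sqrt{\ln(1/\delta)/m}$, which is optimal (Dewasurendra, 2026; Nguyen-Cung and Nguyen, 2026b). These proofs are considerably longer than the original one. Because of their constants, neither these bounds nor the 2018 bound imply (1).

## 2. Preliminaries

### 2.1 Notations

We keep the notation of Bousquet and Elisseeff (2002). The training set $S=(z_1,\dots,z_m)$ consists of independent draws from a distribution $D$ on $\mathcal Z$. Deleting $z_i$ gives $S^{\setminus i}$, and replacing $z_i$ by an arbitrary point gives $S^i$. A deterministic algorithm $A$ maps $S$ to a function $A_S$, whose loss on an example $z$ is $\ell(A_S,z)$. All functions are assumed measurable. Writing $\mathbb E_z$ for the expectation over $z\sim D$, we set

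$$R=\mathbb E_z[\ell(A_S,z)],\qquad R_{emp}=\frac1m\sum_{i=1}^m\ell(A_S,z_i),\qquad R_{loo}=\frac1m\sum_{i=1}^m\ell(A_{S^{\setminus i}},z_i).$$

We take $M>0$ throughout, the case $M=0$ being trivial.

### 2.2 Main Tool

The following lemma says that a mild tilt moves expectations only a little. It is a form of a known comparison between total variation and Hilbert's projective metric (see Cohen and Fausti, 2023).

**Lemma 1** *Let $P$ be a probability measure, let $h$ satisfy $\sup h-\inf h\le a$, and let $Q$ be the probability measure with density proportional to $e^h$ with respect to $P$. Then, for every function $f$ with values in $[0,M]$,*

$$\mathbb E_P[f]-\mathbb E_Q[f]\le \frac{Ma}{4}.$$

**Proof** Put $p=\mathbb E_P[f]/M$ and $q=\mathbb E_Q[f]/M$. If $f$ is almost surely constant, then $p=q$. Otherwise $p,q\in(0,1)$ and

$$\frac{q}{1-q}=\frac{\mathbb E_P[fe^h]}{\mathbb E_P[(M-f)e^h]}\ge e^{-a}\,\frac{p}{1-p}.$$

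The function $\ln\frac{u}{1-u}$ has derivative $\frac1{u(1-u)}\ge4$, so $p-q\le a/4$. ∎

## 3. Uniform Stability of a Learning Algorithm

**Definition 2 (Bousquet and Elisseeff, 2002)** *The algorithm $A$ has* uniform stability *$\beta$ if, for all $S\in\mathcal Z^m$, all $i$ and all $z\in\mathcal Z$,*

$$|\ell(A_S,z)-\ell(A_{S^{\setminus i}},z)|\le\beta.\tag{2}$$

We record two immediate consequences:

$$|R_{loo}-R_{emp}|\le\beta,\qquad |\ell(A_S,z)-\ell(A_{S^i},z)|\le2\beta.\tag{3}$$

The first follows by taking $z=z_i$ and averaging over $i$. The second holds because $S$ and $S^i$ coincide once their $i$-th element is deleted.

## 4. Generalization Bounds for Uniformly Stable Algorithms

### 4.1 Exponential Bounds by Tilting

**Theorem 3** *Let $A$ have uniform stability $\beta$, and suppose that $0\le\ell(A_S,z)\le M$ for all $z$ and all sets $S$. For every $m\ge1$ and $\delta\in(0,1)$, each of the following bounds holds with probability at least $1-\delta$:*

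$$R\le R_{emp}+2\beta+\sqrt{M(M+4m\beta)}\,\sqrt{\frac{\ln1/\delta}{2m}},$$

$$R\le R_{loo}+\beta+\sqrt{M(M+6m\beta)}\,\sqrt{\frac{\ln1/\delta}{2m}}.$$

**Remark 4** *Since $M(M+6m\beta)\le(M+3m\beta)^2$, the theorem implies both bounds in (1) for all values of the parameters.*

**Proof** Let $(G,b,c)$ be either of the triples

$$\Big(R-R_{emp},\ 2\beta,\ 4\beta+\frac Mm\Big),\qquad\Big(R-R_{loo},\ \beta,\ 6\beta+\frac Mm\Big).$$

Replacing one example changes $G$ by at most $c$. Indeed, by (3) it changes $R$ by at most $2\beta$, $R_{emp}$ by at most $2\beta+M/m$, and $R_{loo}-R_{emp}$ by at most $2\beta$.

Put $f_i=\ell(A_{S^{\setminus i}},\cdot)$. By (2), we have $R\le\mathbb E_z[f_i(z)]+\beta$ for each $i$. Also $\frac1m\sum_i f_i(z_i)=R_{loo}\le R_{emp}+\beta$. Hence

$$G\le b+\frac1m\sum_{i=1}^m\Big(\mathbb E_z[f_i(z)]-f_i(z_i)\Big).\tag{4}$$

For $\lambda\ge0$, let $Q_\lambda$ be the distribution on training sets with density proportional to $e^{\lambda G}$ with respect to $D^m$. Draw $S$ from $Q_\lambda$ and condition on $S^{\setminus i}$. Then $f_i$ is a fixed function, and $z_i$ has density proportional to $e^{\lambda G}$ with respect to $D$. As a function of $z_i$, the exponent varies by at most $\lambda c$. By Lemma 1, the $i$-th summand in (4) has conditional expectation at most $\lambda Mc/4$. Since $G$ is bounded, we may differentiate under the expectation to get

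$$\frac{d}{d\lambda}\ln\mathbb E_{D^m}\big[e^{\lambda G}\big]=\mathbb E_{Q_\lambda}[G]\le b+\frac{\lambda Mc}{4}.\tag{5}$$

Integrating from $0$ gives $\mathbb E_{D^m}[e^{\lambda(G-b)}]\le e^{\lambda^2Mc/8}$. For $t>0$, Markov's inequality with $\lambda=4t/(Mc)$ yields

$$\mathbb P_{D^m}[G>b+t]\le e^{-\lambda t+\lambda^2Mc/8}=e^{-2t^2/(Mc)}.$$

Taking $t=\sqrt{Mc\ln(1/\delta)/2}$ proves both bounds. ∎

### 4.2 Exponential Bounds with the Optimal Rate

The proof of (1) is now complete. When $\beta$ is much larger than $M/m$, a better bound is obtained by tilting $D$ itself with the learned loss.

**Theorem 5** *Under the assumptions of Theorem 3, for every $\lambda>0$ with $4\beta\lambda<1$,*

$$\mathbb E_{D^m}\big[e^{\lambda(R-R_{emp})}\big]\le\frac{e^{\lambda^2M^2/(8m)}}{1-4\beta\lambda}.\tag{6}$$

*Consequently, with probability at least $1-\delta$,*

$$R\le R_{emp}+6\beta+8\beta\ln\frac1\delta+M\sqrt{\frac{\ln1/\delta}{2m}}.\tag{7}$$

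*The same bound holds for $R_{loo}$ with $7\beta$ in place of $6\beta$.*

**Remark 6** *The rate in (7) is due to Nguyen-Cung and Nguyen (2026a). They deduce it from a more general moment inequality, which we do not reprove. What we add is a shorter argument and smaller constants. In particular, the last term of (7) is exactly Hoeffding's bound for a fixed function.*

The proof is in Appendix A.

## 5. Discussion

Our proof of Theorem 3 shares two steps with the classical one: the estimate of how much one example can change $G$, and the final use of Markov's inequality. Between these steps, the classical proof written out in full needs:

1. Hoeffding's lemma;
2. the decomposition of $G-\mathbb E[G]$ into martingale differences, with a bound on the conditional range of each;
3. an induction over the $m$ differences to bound the moment generating function;
4. a renaming argument to bound $\mathbb E[G]$ for each of the two estimators.

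We replace the first item by Lemma 1, and the other three by taking the tilted expectation of (4). The bias needs no treatment of its own, since it is the case $\lambda=0$ of (5). Compared with Feldman and Vondrák (2018), we dispense with the multiple training sets, the privacy and accuracy guarantees of the exponential mechanism, and the passage from maxima to tails.

The argument does not reprove McDiarmid's inequality along the way. That inequality must handle every function with bounded differences, and it builds a martingale in order to write the function as a sum of conditionally centered terms. For the generalization gap, (4) already supplies such a sum. Using it also gives a better result: the exponent is $2t^2/(Mc)$ rather than $2t^2/(mc^2)$, and $M\le mc$.

Finally, we use fewer assumptions. The algorithm need not be symmetric, and $\mathcal Z$ need not be countable. The original proof of the leave-one-out bound deletes two examples, so it requires $\beta$ to bound the stability at sample size $m-1$ as well. We use (2) at size $m$ only.

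## 6. Conclusion

The exponential bounds of Bousquet and Elisseeff follow from one observation: a held-out example remains almost a fresh test point after the sample has been tilted. Apart from the sensitivity of $G$, the proof uses only inequality (4). It may therefore be useful for other error estimates that average losses on held-out examples.

## Appendix A. Proof of Theorem 5

We bound a sum of products of probabilities by reading it as the expected number of fixed points of a random map. Nguyen-Cung and Nguyen (2026a) introduced this idea on the discrete cube, where they use a second moment bound and then pass to general spaces by symmetrization. We work directly on $\mathcal Z^m$, using the standard coupling by exponential clocks (see e.g. Buchbinder et al., 2013), and we exhibit disjoint events instead of computing a second moment.

Fix $\epsilon\ge0$. Call a vector $\mu\in\mathbb R^m$ *crowded* if, for some integer $k\ge1$, at least $k$ of its coordinates are at most $k\epsilon$. The next lemma is due to Daniels (1945) and Simes (1986). Its proof is a standard one from multiple testing (see Benjamini and Yekutieli, 2001).

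**Lemma 7** *Let $\mu_1,\dots,\mu_m$ be independent, with $\mathbb P[\mu_i\le u]\le u$ for all $u\ge0$. Then $\mu$ is crowded with probability at most $m\epsilon$.*

**Proof** For a crowded vector, let $K$ be the largest $k$ as in the definition. Let $K_i\ge1$ be this number for the vector obtained from $\mu$ by setting $\mu_i$ to $0$. It is independent of $\mu_i$.

If $\mu$ is crowded, at least $K$ indices satisfy $\mu_i\le K\epsilon$. For each of them $K_i=K$, because setting $\mu_i$ to $0$ does not affect the count at any threshold $k\epsilon$ with $k\ge K$. Therefore

$$\mathbf 1_{\{\mu\text{ is crowded}\}}\le\sum_{i=1}^m\frac{\mathbf 1_{\{\mu_i\le K_i\epsilon\}}}{K_i}.$$

Given $K_i$, the $i$-th term has expectation at most $\epsilon$. ∎

**Lemma 8** *Let $\mathcal Z$ be finite, and for each $S\in\mathcal Z^m$ let $q_S$ be a strictly positive probability distribution on $\mathcal Z$. Suppose that whenever $S$ and $S'$ differ in $k$ positions,*

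$$\frac{q_S(z)\,q_{S'}(z')}{q_S(z')\,q_{S'}(z)}\le e^{k\epsilon}\quad\text{for all }z,z'\in\mathcal Z.\tag{8}$$

*If $m\epsilon<1$, then $\sum_{S}\prod_{i=1}^m q_S(z_i)\le 1/(1-m\epsilon)$.*

**Proof** We may assume $|\mathcal Z|\ge2$. Let $\xi_{i,z}$, for $i\le m$ and $z\in\mathcal Z$, be independent exponential variables of rate $1$. For each $S$, define

$$\mu_i(S)=\ln\min_{z\ne z_i}\frac{\xi_{i,z}}{q_S(z)}-\ln\frac{\xi_{i,z_i}}{q_S(z_i)}.$$

Let $E_S$ be the event that all the $\mu_i(S)$ are positive and $\mu(S)$ is not crowded.

We first bound $\mathbb P[E_S]$ from below. Write $q=q_S(z_i)$. The arguments of the two logarithms are independent exponential variables of rates $1-q$ and $q$. Thus, for $u\ge0$,

$$\mathbb P[\mu_i(S)>u]=\frac{q}{q+(1-q)e^u}\ge qe^{-u}\ge q(1-u),$$

with equality at $u=0$. For fixed $S$ the $\mu_i(S)$ are independent. They are therefore all positive with probability $\prod_i q_S(z_i)$, and conditionally on this event they satisfy the assumptions of Lemma 7. Hence

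$$\mathbb P[E_S]\ge(1-m\epsilon)\prod_{i=1}^m q_S(z_i).$$

It remains to show that the events $E_S$ are disjoint. Let $S$ and $S'$ differ in $k\ge1$ positions. At each such position $i$, bound the minimum in $\mu_i(S)$ by its term $z=z_i'$, and the minimum in $\mu_i(S')$ by its term $z=z_i$. The variables $\xi$ cancel in the sum, and (8) gives

$$\mu_i(S)+\mu_i(S')\le\ln\frac{q_S(z_i)\,q_{S'}(z_i')}{q_S(z_i')\,q_{S'}(z_i)}\le k\epsilon.$$

On $E_{S'}$ we thus have $\mu_i(S)\le k\epsilon$ at $k$ positions. So $\mu(S)$ is crowded and $E_S$ fails. ∎

**Proof of Theorem 5** Suppose first that $D$ has finite support, and restrict $\mathcal Z$ to this support. Set

$$N_S(\theta)=\mathbb E_z\big[e^{-\theta\ell(A_S,z)}\big],\qquad q_S(z)=\frac{D(z)\,e^{-\lambda\ell(A_S,z)/m}}{N_S(\lambda/m)}.$$

For $\theta\ge0$, Lemma 1 with $f=\ell(A_S,\cdot)$ and $h=-\theta f$ gives $(\ln N_S)'(\theta)\le-R+\theta M^2/4$. Hence $\ln N_S(\theta)\le-\theta R+\theta^2M^2/8$, and so

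$$\prod_{i=1}^m q_S(z_i)\ge D^m(S)\exp\Big(\lambda(R-R_{emp})-\frac{\lambda^2M^2}{8m}\Big).$$

By (3), replacing $k$ examples changes each loss by at most $2k\beta$, so (8) holds with $\epsilon=4\beta\lambda/m$. Summing over $S$ and applying Lemma 8 proves (6).

For general $D$, draw $z_1,z_2,\dots$ independently from $D$ and let $S=(z_1,\dots,z_m)$. Apply the finite case to the empirical distribution of $z_1,\dots,z_n$, where $n\ge m$. The left side of (6) is then an average over $n^m$ tuples of indices. Keeping only the tuples of distinct indices and taking expectations gives

$$\frac{n!}{(n-m)!\,n^m}\ \mathbb E\bigg[\exp\Big(\frac\lambda n\sum_{j=1}^n\ell(A_S,z_j)-\lambda R_{emp}\Big)\bigg]\le\frac{e^{\lambda^2M^2/(8m)}}{1-4\beta\lambda}.$$

As $n\to\infty$, the prefactor tends to $1$. By the law of large numbers, applied conditionally on $S$, the average over $j$ tends to $R$ almost surely. Bounded convergence gives (6).

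Finally, put $L=\ln(1/\delta)$ and define $\lambda$ by $1/\lambda=8\beta+M/\sqrt{8mL}$. Then $4\beta\lambda\le1/2$, so $-\ln(1-4\beta\lambda)\le6\beta\lambda$. By (6) and Markov's inequality, with probability at least $1-\delta$,

$$R-R_{emp}\le6\beta+\frac L\lambda+\frac{\lambda M^2}{8m}\le6\beta+8\beta L+2M\sqrt{\frac L{8m}}.$$

This is (7), and the leave-one-out bound follows from (3). ∎
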